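# Minimax Estimation of Ordered Normal Means When the Variances are Unequal and Unknown

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that the means of $k$ independent normal populations lie in a closed convex set $\Omega$, such as $\{\theta_1\le\dots\le\theta_k\}$. Each population has its own unknown variance, estimated with at least $n$ degrees of freedom, and the loss is $\sum(a_i-\theta_i)^2/\sigma_i^2$. For $n\ge7$ and every $k$, we prove that the restricted least squares estimator with estimated weights has risk at most $k$. If $\Omega$ has interior points, so does the Pitman estimator computed from the estimated variances multiplied by any positive $\rho\le(3n-20)/(3n+9)$. These estimators are minimax whenever $\Omega$ contains arbitrarily large balls, and in particular for ordered means.

Over the class of convex sets, seven degrees of freedom cannot be reduced to six for least squares. For ordered means with equal degrees of freedom, the choice $\rho=1$ is not minimax, and the generalized Bayes estimator with the usual invariant prior on the variances has unbounded risk once $k\ge n+3$.

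*Key Words* : Ordered means, Unknown variances, Pitman estimator, Isotonic regression, Convex restriction, Minimax.

## Introduction

The Pitman estimator of a restricted parameter is its posterior mean under the uniform prior on the restricted space. Blumenthal and Cohen [3] studied it for two ordered location parameters. Kumar and Sharma [10] proved it minimax for $k$ ordered normal means with a common known variance. In [11] they allowed unequal known variances under a scale invariant loss. Hartigan [6] showed that its risk is at most that of the observation vector on every convex set with interior points, and Tsukuma and Kubokawa [18] settled its admissibility on polyhedral cones. For isotonic regression, Lee [12] and Kelly [8] obtained improvement in each component. All these results on normal means require known variances.

Much less is available when each population has its own unknown variance. Graybill and Deal [7] and Norwood and Hinkelmann [14] found when estimated weights are safe for estimating a common mean. Oono and Shinozaki [15] did the same for two ordered means. The obstacle is that projection onto $\Omega$ is guaranteed to reduce the loss only when it is carried out in the metric of the loss, and that metric is now unknown. Freyberger and Kappenberg [5] show that projecting in another metric can be worse than not projecting at all. Moreover, the estimated metric is not close to the true one, since for fixed sample sizes the worst of $k$ variance estimates becomes arbitrarily bad as $k$ grows. We know of no earlier proof that a minimax estimator respecting the order even exists for general $k$.

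In this paper we obtain such estimators for every $k$. The risk bound holds under any convex restriction, and its sample size condition depends on neither $k$ nor the restriction. Section 2 contains the theorem. Section 3 shows in what sense its conditions are needed, and Section 4 gives examples.

## 2. *Result*

Let $X_1,\dots,X_k,s_1^2,\dots,s_k^2$ be independent, with
$$X_i\sim N(\theta_i,\sigma_i^2),\qquad n_is_i^2/\sigma_i^2\sim\chi^2_{n_i}.$$
The vector $\theta$ lies in a given nonempty closed convex set $\Omega\subset R^k$, and $\sigma_1,\dots,\sigma_k>0$ are unknown. The loss is
$$L(\theta,\sigma;a)=\sum_{i=1}^k\frac{(a_i-\theta_i)^2}{\sigma_i^2},\tag{2.1}$$
and $R$ denotes the risk. The estimator $X$ has risk $k$, but need not take values in $\Omega$.

For $\rho>0$ define
$$\delta_\rho=\frac{\int_\Omega\eta\,p_\rho(\eta)\,d\eta}{\int_\Omega p_\rho(\eta)\,d\eta},\qquad p_\rho(\eta)=\exp\Big\{-\sum_{i=1}^k\frac{(\eta_i-X_i)^2}{2\rho s_i^2}\Big\}.\tag{2.2}$$
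Whenever $\rho>0$, we assume that $\Omega$ has interior points. For ordered means, (2.2) is the estimator of [11] with $\rho s_i^2$ in place of $\sigma_i^2$. (For one positive mean, Maruyama and Iwasaki [13] studied the Pitman estimator computed with a wrong, nonrandom variance.) For $\rho=0$ define
$$\delta_0=\arg\min_{\eta\in\Omega}\sum_{i=1}^k\frac{(\eta_i-X_i)^2}{s_i^2}.\tag{2.3}$$
For ordered means this is isotonic regression with weights $1/s_i^2$.

**Theorem 2.1 :** *Let $n=\min_i n_i\ge7$ and*
$$0\le\rho\le\rho_n:=\frac{3n-20}{3n+9}.$$
*Then, for all $\theta\in\Omega$ and all $\sigma$,*
$$R(\theta,\sigma;\delta_\rho)\le k-\frac{\rho_n-\rho}{1+\rho}\;E\sum_{i=1}^k\frac{(\delta_{\rho i}-X_i)^2}{\sigma_i^2}.\tag{2.4}$$
*The risk is everywhere strictly below $k$ if $\rho<\rho_n$ and $\Omega\ne R^k$. If $\Omega$ contains arbitrarily large balls, as $\{\theta_1\le\dots\le\theta_k\}$ does, then $\delta_\rho$ is minimax.*

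The proof uses three lemmas. The first produces quantities $W_i$ with a nonnegative sum. The second is an inequality for monotone functions of a normal variable. The third uses it to bound the excess risk of the $i$th component by $-cEW_i$, with the same constant $c$ for all $i$.

The map $\eta_i\mapsto(\eta_i-\theta_i)/\sigma_i$ carries $\Omega$ to another closed convex set, and the estimators transform accordingly. We may therefore assume
$$\theta=0\in\Omega,\qquad\sigma_1=\dots=\sigma_k=1.$$
Write $Z_i=X_i$ and $T_i=n_is_i^2$. Until the proof of the theorem, take $\rho>0$ and put
$$\tau_i=\rho s_i^2,\qquad\delta=\delta_\rho,\qquad g_i=Z_i-\delta_i .$$
We regard $g_i$ as a function of $(z,\tau)$, and a prime on $g_i$ means $\partial/\partial z_i$. Define
$$W_i=g_i'+\frac{(z_i-g_i)g_i}{\tau_i}.\tag{2.5}$$

**Lemma 2.1 :** *For all $(z,\tau)$ and all $i$, with an absolute constant $K$,*
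$$0\le g_i'\le1,\qquad|g_i''|\le K\tau_i^{-1/2},\tag{2.6}$$
$$\tau_i\frac{\partial g_i}{\partial\tau_i}=g_i-g_ig_i'+\frac{\tau_i}{2}g_i'',\tag{2.7}$$
$$\sum_iW_i\ge0,\qquad\sum_i\frac{g_i^2}{\tau_i}\le2k+\sum_i\frac{z_i^2}{\tau_i}.\tag{2.8}$$

*Proof :* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let
$$D(z,\tau)=\int_\Omega\prod_j\tau_j^{-1/2}\varphi\Big(\frac{z_j-\eta_j}{\sqrt{\tau_j}}\Big)d\eta .$$
Then $g_i=-\tau_i\,\partial\log D/\partial z_i$. Write $\langle\cdot\rangle$ for expectation under the density proportional to $p_\rho1_\Omega$. Differentiation gives
$$1-g_i'=\frac{\langle(\eta_i-\delta_i)^2\rangle}{\tau_i},\qquad g_i''=-\frac{\langle(\eta_i-\delta_i)^3\rangle}{\tau_i^2}.\tag{2.9}$$

Marginals of log-concave functions are log-concave (Prékopa [16]). Hence $D$ is log-concave in $z$, which with (2.9) gives $0\le g_i'\le1$. The law of $\eta_i$ is also log-concave, with variance at most $\tau_i$. The third absolute central moment of a log-concave law is at most an absolute constant times the $3/2$ power of its variance (Borell [2]). This proves (2.6).

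The heat equation for $D$ says that $\ell=\log D$ satisfies
$$2\,\frac{\partial\ell}{\partial\tau_i}=\frac{\partial^2\ell}{\partial z_i^2}+\Big(\frac{\partial\ell}{\partial z_i}\Big)^2 .$$
Differentiating in $z_i$ and substituting $\partial\ell/\partial z_i=-g_i/\tau_i$ gives (2.7).

The first inequality in (2.8) is a form of Hartigan's argument [6]. Since $\Omega$ is convex and contains $0$, the set $r\Omega$ increases with $r>0$. So does $\int_{r\Omega}p_\rho=r^k\int_\Omega p_\rho(r\eta)\,d\eta$. Taking the logarithmic derivative at $r=1$,
$$0\le\sum_i\Big\{1-\frac{\langle\eta_i(\eta_i-z_i)\rangle}{\tau_i}\Big\}.$$
By (2.9), the $i$th term is $W_i$. The second inequality in (2.8) follows from the first, because $g_i'\le1$ and $z_ig_i\le(z_i^2+g_i^2)/2$. ∎

**Lemma 2.2 :** *Let $Z\sim N(0,1)$, and let $g$ be continuously differentiable with $0\le g'\le1$. Then, with $g$ and $g'$ evaluated at $Z$,*
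$$E\big[g'(1-Zg+g^2)+\tfrac16g^2\big]\ge0.\tag{2.10}$$

*Proof :* By Stein's identity [17], $Eg'=EZg$. The left side of (2.10) therefore equals
$$I=E\big[(1-g')Zg+(g'+\tfrac16)g^2\big].$$
Replacing $g(z)$ by $-g(-z)$ leaves $I$ unchanged, so assume $b=g(0)\ge0$.

For $z<0$ we have $g\le b$, and hence $(1-g')zg\ge bz$. The negative half-line thus contributes at least $-b\int_0^\infty z\varphi\,dz$. For $z\ge0$ put $h=g-b\ge0$. Then
$$I\ge\int_0^\infty\big[(1-h')zh-bzh'+(h'+\tfrac16)(b+h)^2\big]\varphi\,dz .$$
Since $h(0)=0$, we may add
$$0=\int_0^\infty\{b(z-b)h\varphi\}'\,dz=\int_0^\infty b\big[(z-b)h'+(1+bz-z^2)h\big]\varphi\,dz .$$
After collecting terms,
$$I\ge\int_0^\infty\big[\tfrac16b^2+(1-h')A_0+h'A_1\big]\varphi\,dz,$$
where
$$A_0=\tfrac16h^2+h\big\{(1+b^2)z-b(z^2-\tfrac43)\big\},\qquad A_1=\tfrac76h^2+bh\big(bz+\tfrac{10}3-z^2\big).$$
Using $1+b^2\ge2b$ and then minimizing over $h$, we get
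$$A_0\ge\tfrac16h^2-bh\,(z^2-2z-\tfrac54)_+\ge-\tfrac32b^2(z^2-2z-\tfrac54)_+^2,$$
$$A_1\ge\tfrac76h^2-bh\,(z^2-3)_+\ge-\tfrac3{14}b^2(z^2-3)_+^2 .$$
Integration by parts gives
$$\int_{5/2}^\infty(z^2-2z-\tfrac54)^2\varphi\,dz=\tfrac{97}{16}\Phi(-\tfrac52)-\tfrac98\varphi(\tfrac52)=0.01792\ldots<0.018,$$
$$\int_{\sqrt3}^\infty(z^2-3)^2\varphi\,dz=6\Phi(-\sqrt3)=0.2497\ldots<\tfrac14 .$$
As $0\le h'\le1$, it follows that $I\ge b^2\big(\tfrac1{12}-0.027-\tfrac3{56}\big)\ge0$. ∎

**Lemma 2.3 :** *Let $n\ge7$, $0<\rho\le\rho_n$ and $\kappa=(\rho_n-\rho)/(1+\rho)$. There is a constant $c>0$, depending only on $n$ and $\rho$, such that*
$$E\big[\delta_i^2+\kappa g_i^2+cW_i\big]\le1,\qquad i=1,\dots,k.\tag{2.11}$$

*Proof :* The terms in (2.11) are integrable by (2.6) and (2.8), since $E(1/T_j)<\infty$. Fix $i$ and condition on all $(Z_j,T_j)$ with $j\ne i$. It suffices to prove (2.11) for the conditional expectation, which we again denote by $E$. Drop the index $i$, and write $\nu=n_i\ge n$ and $t=\rho/\nu$, so that $\tau=tT$.

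*Two identities.* We use Stein's identity in $Z$ and the chi-square identity (Efron and Morris [4])
$$EF(T)=E\,\frac{(\nu-2)F(T)+2T\,(dF/dT)}{T}.$$
By (2.8), $g^2\le z^2+A\tau$, where $A$ depends only on the conditioning variables. Together with (2.6) and (2.7), this justifies all the integrations by parts.

Apply the chi-square identity to $F=g^2$ and to $F=Zg$, using (2.7):
$$Eg^2=E\frac{(\nu+2)g^2-4g^2g'}{T}+2tE(gg''),\qquad EZg=E\frac{\nu Zg-2Zgg'}{T}+tE(Zg'').$$
Conditionally on $T$, Stein's identity gives
$$EZg=Eg',\qquad E(gg'')=E(Zgg'-g'^2),\qquad E(Zg'')=E(Z^2-1)g'.$$
Therefore
$$E\big[g^2-2tZgg'+2tg'^2\big]=E\frac{(\nu+2)g^2-4g^2g'}{T},\tag{2.12}$$
$$E\big[(1+t)g'-tZ^2g'\big]=E\frac{\nu g'-2Zgg'}{T}.\tag{2.13}$$

*Reduction to Lemma 2.2.* Put $c=\rho C$, with $C$ to be chosen, and let $H$ be the left side of (2.11) minus one. By Stein's identity,
$$H=E\Big[(1+\kappa)g^2-(2-\rho C)g'+\frac{C\nu(g'-g^2)}{T}\Big].$$
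For $\alpha,\beta>0$, add $\alpha$ times (right side minus left side) of (2.12), and $\beta$ times (left side minus right side) of (2.13). This gives $H=EP-E(Q/T)$, where
$$P=(1+\kappa-\alpha)g^2+tg'(2\alpha Zg-\beta Z^2)-2\alpha tg'^2+\{\beta(1+t)+\rho C-2\}g',$$
$$Q=(\beta-C)\nu g'-2\beta Zgg'+4\alpha g^2g'+\{C\nu-\alpha(\nu+2)\}g^2 .$$
Now $2\alpha Zg-\beta Z^2\le\alpha^2g^2/\beta$ and $0\le g'\le1$. Hence $P\le0$ provided that
$$1+\kappa+t\alpha^2/\beta\le\alpha,\qquad\beta(1+t)+\rho C\le2.\tag{2.14}$$
Also, $Q\ge2\beta\big[g'(1-Zg+g^2)+\tfrac16g^2\big]$ provided that
$$(\beta-C)\nu\ge2\beta,\qquad2\alpha\ge\beta,\qquad C\nu-\alpha(\nu+2)\ge\beta/3.\tag{2.15}$$
In that case Lemma 2.2 gives $E(Q\mid T)\ge0$. Thus (2.14) and (2.15) imply $H\le0$.

*Choice of constants.* Take
$$q=\frac{3n+6}{3n-7},\qquad\alpha=\frac{1+\kappa}{1-\rho/(nq)},\qquad\beta=q\alpha,\qquad C=\frac{n-2}{n}\,\beta .$$
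These do not depend on $i$, and $1<q<2$ because $n\ge7$.

The first two inequalities in (2.15) follow from $\nu\ge n$ and $q<2$. The third is an equality at $\nu=n$. This forces $C>\alpha$, so it holds for all $\nu\ge n$.

The first inequality in (2.14) follows from $t\le\rho/n$ and the definition of $\alpha$. For the second it suffices that $\beta(1+\rho-\rho/n)\le2$, that is,
$$q(1+\kappa)\Big(1+\rho-\frac\rho n\Big)+\frac{2\rho}{nq}\le2 .$$
Since $(1+\kappa)(1+\rho)=1+\rho_n$ and $\kappa\ge0$, the left side is at most
$$q(1+\rho_n)+\frac\rho n\Big(\frac2q-q\Big)\le q+\rho_n\Big(q+\frac1n\Big)\le q+\rho_n\,\frac{3n+9}{3n-7}=2 .\qquad∎$$

*Proof of Theorem 2.1 :* For $\rho>0$, sum (2.11) over $i$ and use $\sum W_i\ge0$. This gives
$$E\big[\,|\delta_\rho|^2+\kappa|\delta_\rho-Z|^2\,\big]\le k,$$
which is (2.4).

Next let $\rho=0$. If $\Omega$ has interior points, Laplace's method gives $\delta_\rho\to\delta_0$ at every sample point as $\rho\downarrow0$, and Fatou's lemma gives (2.4). For a general $\Omega$, apply this to its closed $\epsilon$-neighbourhood. As $\epsilon\downarrow0$, the corresponding minimizers in (2.3) converge to $\delta_0$, and Fatou's lemma applies again.

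If $\Omega\ne R^k$, then $X\notin\Omega$ with positive probability, whereas $\delta_\rho\in\Omega$. The expectation in (2.4) is therefore positive, which proves the strict inequality.

Finally, suppose that $\Omega$ contains arbitrarily large balls, and hence arbitrarily large cubes. With all $\sigma_i=1$, the $s_i^2$ serve only as a randomization. The minimax risk over a cube is $k$ times that for one normal mean in an interval of the same length, and the latter tends to one as the length grows (Bickel [1]). Every estimator thus has maximum risk at least $k$, so $\delta_\rho$ is minimax. ∎

*Remark :* With known variances one takes $\tau_i=1$. Then $EW_i=1-E\delta_i^2$, and (2.8) alone gives the risk bounds of [11] and [6]. Lemmas 2.2 and 2.3 replace this identity when the $\tau_i$ are random.

## 3. *Sharpness*

We first show that the number seven in Theorem 2.1 cannot be lowered.

**Theorem 3.1 :** *Let $n_1=\dots=n_k=n\le6$. There is an $\epsilon>0$ such that, for every sufficiently large $k$, some closed convex $\Omega\subset R^k$, containing $0$ and a translate of the positive orthant, satisfies*
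$$R(\theta,\sigma;\delta_0)\ge(1+\epsilon)k\qquad\text{at }\theta=0,\ \sigma_1=\dots=\sigma_k=1 .$$

*Proof :* We find coordinatewise rules with average risk above one, and then a set $\Omega$ on which $\delta_0$ imitates them.

Let $Z\sim N(0,1)$ and $T\sim\chi^2_n$ be independent. For $a>0$ and $\lambda\ge0$ put
$$d=\max(Z+\lambda T,-a),\qquad v=d-Z-\lambda T\ge0,\qquad y=\frac{Z-d}T=-\lambda-\frac vT .$$
Let $\Delta=Ed^2-1$ and $J=E(dy)$. Since $d=-a$ when $v>0$,
$$\Delta=\lambda^2n(n+2)-2aEv-Ev^2,\qquad J=-\lambda^2n-\lambda Ev+aE(v/T).\tag{3.1}$$
We claim that there are two choices of $(a,\lambda)$ and a proportion $0<p\le1$ with
$$p\Delta_1+(1-p)\Delta_2>0,\qquad pJ_1+(1-p)J_2\ge0.\tag{3.2}$$

If $n\le2$, then $J=+\infty$, and a single choice suffices: take $p=1$, $a=1$ and $\lambda$ large.

Suppose $3\le n\le6$, and let $\lambda=b/a$ with $b\in\{0,1\}$. For $j=1,2$,
$$E(v^j\mid T)=\frac{\varphi(a)}{a^{j+1}}\int_0^\infty u^j\exp\Big\{-(bT+u)-\frac{(bT+u)^2}{2a^2}\Big\}du .$$
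Put $\omega=\varphi(a)a^{-1}Ee^{-bT}$. As $a\to\infty$, monotone convergence gives
$$aEv\sim\omega,\qquad aE(v/T)\sim\frac{1+2b}{n-2}\,\omega,\qquad Ev^2+\lambda Ev=o(\omega).$$
For $b=1$, (3.1) now yields $J\sim-n/a^2$ and
$$\Delta+(n+2)J\sim\Big\{\frac{3(n+2)}{n-2}-2\Big\}\omega>0 .$$
A large $a$ therefore gives a first choice with $J_1<0$ and $\Delta_1/|J_1|>n+2$.

For $b=0$ we have $J>0$ and $-\Delta/J\to2(n-2)$. This limit is at most $n+2$ because $n\le6$. A large $a$ therefore gives a second choice with $-\Delta_2/J_2<\Delta_1/|J_1|$. Taking $p$ so that $p|J_1|=(1-p)J_2$ proves (3.2).

Assign the first choice to $\lfloor pk\rfloor$ coordinates and the second to the others. Form $d_i,v_i,y_i$ from $(Z_i,T_i)$, and let $d$ and $y$ now denote the resulting vectors. Let $\Omega$ be the closed convex hull of $0$ and
$$\Omega_0=\Big\{u:\ u_i\ge-a_i\text{ for all }i,\ \ \sum\lambda_iu_i\ge\sum\lambda_iEd_i-k^{2/3}\Big\}.$$
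This set contains a translate of the positive orthant.

With probability tending to one, $|\sum\lambda_i(d_i-Ed_i)|\le k^{2/3}$. On that event $d\in\Omega_0$, and every $u\in\Omega_0$ satisfies
$$y\cdot(u-d)=-\sum\lambda_i(u_i-d_i)-\sum\frac{v_i}{T_i}(u_i+a_i)\le2k^{2/3}.$$
For $u=0$, the positive part of $y\cdot(u-d)$ is $o_P(k)$ by (3.2) and the law of large numbers. By convexity, $y\cdot(u-d)\le o_P(k)$ uniformly over $\Omega$, and in particular at $u=\delta_0$.

On the same event, the optimality condition for (2.3) gives
$$\sum(Z_i-\delta_{0i})(d_i-\delta_{0i})/T_i\le0 .$$
Adding the last two inequalities shows that $\sum(\delta_{0i}-d_i)^2/T_i=o_P(k)$. By the Cauchy–Schwarz inequality,
$$|\delta_0|^2\ge|d|^2-2\Big(\sum T_id_i^2\Big)^{1/2}\Big(\sum\frac{(\delta_{0i}-d_i)^2}{T_i}\Big)^{1/2}=k\{1+p\Delta_1+(1-p)\Delta_2\}+o_P(k).$$
Fatou's lemma and (3.2) complete the proof. ∎

The next theorem shows that, even for ordered means, the estimated variances in (2.2) must be reduced. It also shows that $1-\rho_n=29/(3n+9)$ has the correct order in $n$.

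**Theorem 3.2 :** *Let $\Omega=\{\theta_1\le\dots\le\theta_k\}$, $k\ge2$ and $n_1=\dots=n_k=n\ge1$. Then $\delta_\rho$ is not minimax if*
$$\rho\ge1-\frac{n-1}{2n(n+1)} .$$
*In particular, $\delta_1$ is not minimax.*

*Proof :* First let $k=2$, $\theta=0$ and $\sigma_1=\sigma_2=1$. The variables
$$U=\frac{X_2-X_1}{\sqrt2},\qquad V=\frac{\rho(s_1^2+s_2^2)}2,\qquad B=\frac{s_1^2}{s_1^2+s_2^2}$$
are independent, and $B$ has the beta distribution with both parameters $n/2$. With $M=\varphi/\Phi$ and $G=\sqrt V\,M(U/\sqrt V)$, the formula for a truncated normal mean gives
$$\delta_\rho-X=\sqrt2\,G\,(-B,\ 1-B).$$
Hence
$$R-2=\frac{n+2}{n+1}EG^2+2E(UG).$$
Since $\partial G/\partial U=-(UG+G^2)/V$, Stein's identity gives $E(UG\mid V)=-E(G^2\mid V)/(1+V)$. Therefore
$$R-2=E\Big[\Big(\frac{n+2}{n+1}-\frac2{1+V}\Big)E(G^2\mid V)\Big].\tag{3.3}$$

With $x=U/\sqrt V$, the derivative of $G$ in $\sqrt V$ is $M(x)\{1+x^2+xM(x)\}$. This is positive, because the expression in braces is the second moment of $N(x,1)$ truncated to $(0,\infty)$. Both factors in (3.3) thus increase with $V$. By Chebyshev's association inequality, it suffices to show that the first has positive mean.

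That mean increases with $\rho$, so assume $\rho\le1$. Using $EV=\rho$ and $\operatorname{Var}V=\rho^2/n$,
$$E\frac2{1+V}=\frac2{1+\rho}+\frac2{(1+\rho)^2}E\frac{(V-\rho)^2}{1+V}<1+(1-\rho)+\frac1{2n}\le\frac{n+2}{n+1}.$$
So $R>2$.

For $k>2$, keep $\theta_1=\theta_2=0$ and all $\sigma_i=1$, and let the other successive differences tend to infinity. The error $\delta_\rho-\theta$ converges pointwise to the two-population error followed by $X_3-\theta_3,\dots,X_k-\theta_k$. By Fatou's lemma the risk eventually exceeds $k$. ∎

One might instead integrate the variances out. Let $\delta^*$ be the generalized Bayes estimator under (2.1) for the prior $1_\Omega(\theta)\,d\theta\prod d\sigma_i/\sigma_i$. It is the most direct analogue of the estimator in [11], and it can fail badly.

**Theorem 3.3 :** *If $\Omega=\{\theta_1\le\dots\le\theta_k\}$ and $k\ge n_k+3$, then the risk of $\delta^*$ is unbounded.*

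*Proof :* Take $\theta=0$, $\sigma_1=\epsilon$, $\sigma_2=\dots=\sigma_{k-1}=m$ and $\sigma_k=1$. Write $X_i=\sigma_iZ_i$ and $n_is_i^2=\sigma_i^2T_i$, and hold $(Z,T)$ fixed. Put
$$f_i(x)=\{T_i+(Z_i-x)^2\}^{-(n_i+1)/2},\qquad f(x)=\{T_k+(Z_k-x)^2\}^{-(n_k+3)/2}.$$
Integrating out the variances shows that $\delta_k^*$ is the mean of $\eta_k$ under the density on $\Omega$ proportional to $f(\eta_k)\prod_{i<k}f_i(\eta_i/\sigma_i)$.

As $\epsilon\to0$, the normalized factor for $\eta_1$ converges weakly to a point mass at zero. The integrals over the other coordinates are bounded continuous functions of $\eta_1$. Hence
$$\delta_k^*\to r_m:=\frac{\int_0^\infty xf(x)F_m(x)\,dx}{\int_0^\infty f(x)F_m(x)\,dx},\qquad F_m(x)=\int_{0\le\eta_2\le\dots\le\eta_{k-1}\le x}\ \prod_{i=2}^{k-1}f_i(\eta_i/m)\,d\eta_i .$$

As $m\to\infty$, $F_m(x)$ converges locally uniformly to a positive multiple of $x^{k-2}$. Since $k\ge n_k+3$, we have $\int_0^\infty x^{k-1}f(x)\,dx=\infty$. The numerator $N_m$ of $r_m$ therefore tends to infinity. For each $A>0$, the denominator is at most
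$$\int_0^AfF_m\,dx+N_m/A=O(1)+N_m/A .$$
So $r_m\to\infty$. Two applications of Fatou's lemma show that $E(\delta_k^*)^2$ is unbounded. ∎

*Remark :* Theorem 3.1 concerns the class of all convex sets. We have not determined whether fewer than seven degrees of freedom suffice for the simple order itself. Nor have we found the largest $\rho$ that gives minimaxity for a given $n$.

## 4. *Applications*

Suppose that the $i$th of $k$ independent normal samples has size $n_i+1$. Then $X_i$ is its mean and $s_i^2$ is the usual squared standard error, so Theorem 2.1 requires eight observations in each sample. The permitted factor $\rho_n$ increases to one as follows.

| $n$ | 7 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| $\rho_n$ (approx.) | 0.03 | 0.26 | 0.58 | 0.82 | 0.91 |

*Example 1 :* A trial compares $k$ increasing doses. The mean response is known not to decrease with the dose, but its variability may change in any way. With at least eight units per dose, isotonic regression with weights $1/s_i^2$ respects the order, is minimax under (2.1), and has strictly smaller risk than the sample means. This holds for any number $k\ge2$ of doses.

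*Example 2 :* Several treatments are each known to be at least as good as a control, or the means in a two-way layout increase along rows and columns, or a response is concave in the dose. Each restriction defines a convex cone with interior points. With the same sample sizes, $\delta_\rho$ is minimax for $0\le\rho\le\rho_n$.

*Example 3 :* In a linear model with at least eight replicates at each design point, let the coefficients be confined to a polyhedron or a compact convex set. The possible mean vectors then form a closed convex set. By (2.4), constrained least squares with estimated weights has risk at most that of the cell means, for every design and every pattern of variances.
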